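\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{\bf Realising Games as Gibbard--Satterthwaite Games:\\ How Long Must $k$-Approval Ballots Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagram of a game records which unilateral deviations are profitable. Grandi, Hughes, Rossi and Slinko showed that 2-Approval realises all six possible diagrams of a game between two manipulators with two strategies each. We study $n$ manipulators with $L$ strategies each. Ties are broken by a fixed order, the numbers of voters and candidates are unrestricted, and diagrams are strict, that is, they have no indifferences beyond those forced by the model. We prove that $k$-Approval realises all strict diagrams when $k\ge L^{n-1}$. The least $k$ that suffices is exactly $2^{n-1}$ for $L=2$ and exactly $L$ for $n=2$. For fixed $n\ge3$ and growing $L$ it is $L^{n-1}-\Theta(L^{n-1-1/(n+1)})$. With three players, the realisation theorem fails for every $k$ if we allow indifferences, prescribe complete preferences, or require minimal manipulations.
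\end{abstract}

\section{Introduction}

By the theorem of \citet{gib} and \citet{sat}, every onto and non-dictatorial voting rule with three or more candidates sometimes rewards a lie. If several voters can gain by lying in the same election, each of them has to consider what the others will do. \citet{ghrs} model this situation as a \emph{Gibbard--Satterthwaite game}, or \emph{GS-game}, in which every manipulator chooses between his sincere vote and some of his optimal manipulations.\footnote{Voters are ``he'' and candidates are ``she''.}

The first question they ask is which games arise in this way. They describe a game by its \emph{diagram}, which says whether each unilateral deviation helps or harms the deviator. Two manipulators with two strategies each have six possible diagrams. Plurality realises four of them, and 2-Approval realises all six. We determine how far this result extends to larger games. The following example shows the basic mechanism.

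\begin{example}\label{ex:intro}
Consider a 4-Approval election with eight serious candidates $c_S$, one for each $S\subseteq\{1,2,3\}$. The sincere score of $c_S$ is $10-|S|$, and ties are broken in favour of larger sets. Voter $i\in\{1,2,3\}$ sincerely approves four hopeless candidates and ranks $c_{\{i\}}$ fifth. His manipulation is to approve the four candidates $c_S$ with $i\in S$.

If the voters in $R$ manipulate, then $c_S$ gets $10-|S\setminus R|$ points, so $c_R$ wins. The pairs $\{c_S,c_{S\cup\{i\}}\}$ between which voter $i$ decides are disjoint, and we may order those with $S\neq\emptyset$ as we please. Hence 4-Approval realises every orientation of the cube in which all three edges at the sincere profile point away from it. We will see that 3-Approval does not.
\end{example}

Call a diagram \emph{strict} if its only indifferences are those that every GS-game must have. For $n,L\ge2$, let $K(n,L)$ be the least $k$ such that $k$-Approval realises every strict diagram with $n$ players and $L$ strategies per player. Ties are broken by a fixed order, and any number of voters and candidates may be used. The results of Grandi et al.\ give $K(2,2)=2$. We prove the following.

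\begin{itemize}
\item Every strict diagram is realisable when $k\ge L^{n-1}$ (Theorem~\ref{thm:basic}).
\item $K(n,2)=2^{n-1}$ and $K(2,L)=L$. For $L=2$ the optimal length can be attained with manipulations that are \emph{sound} in the sense of Grandi et al.\ (Theorem~\ref{thm:exact}).
\item For fixed $n\ge3$ and $L\to\infty$,
\[
K(n,L)=L^{n-1}-\Theta\bigl(L^{\,n-1-\frac1{n+1}}\bigr).
\]
The lower bound holds for almost all strict diagrams (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item $K(n,L)\ge cL^{n-1}$ for all $n,L\ge 2$, with an absolute constant $c>0$ (Theorem~\ref{thm:uniform}).
\end{itemize}

Thus manipulators can face any strict pattern of incentives, but the ballot length needed for this is exponential in their number. The realisation theorem also has qualitative limits. Already for three players, and for every $k$, it does not extend to diagrams with indifferences, to complete preferences over action profiles, or to \emph{minimal} manipulations (Proposition~\ref{prop:limits}).

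Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions. Section~\ref{sec:real} contains the basic construction, the exact values and the three-player obstructions. Section~\ref{sec:large} proves the asymptotic bounds. We comment on the assumptions in Section~\ref{sec:disc} and list open questions in Section~\ref{sec:concl}.

\section{Related Work}\label{sec:related}

The closest papers are \citet{egrs15}, who classify the 2-by-2 GS-games of Plurality and Borda, and \citet{ghrs}, who treat 2-Approval. The latter paper also studies pure Nash equilibria and constructs particular larger games that have none. We take the model, the diagrams and the notions of sound and minimal manipulation from it. \citet{egrs17} use the same games to study the complexity of level-2 reasoning. We know of no earlier general realisation theorem for GS-games beyond the 2-by-2 case.

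In game theory diagrams are known as response graphs. They determine the pure equilibria and the dominance relations between pure strategies; see \citet{bs}.

Our question is analogous to a classical one about majority voting. \citet{mcg} showed that every tournament is a majority relation, and \citet{ste} and \citet{em} found the order of magnitude of the number of voters needed. Like Stearns, we obtain lower bounds by counting. For this we use a standard bound on the number of acyclic orientations of a graph \citep[see][]{ks}. Our improved construction uses a two-dimensional Reed--Solomon code and the tail bounds of \citet{mcd} and \citet{glss}.

\section{Preliminaries}\label{sec:prelim}

A preference profile $V$ gives each voter $i$ a linear order $\succ_i$ on the candidates. Under $k$-Approval only the set of the top $k$ candidates in a vote matters, and we call this set a \emph{ballot}. The score of a candidate is the number of ballots containing her. One candidate \emph{beats} another if she has a higher score, or the same score and a higher place in a fixed tie-breaking order. The winner beats everybody else. We write $[P]$ for 1 if the statement $P$ is true and 0 otherwise.

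An acyclic orientation of a loopless multigraph is determined by its out-degrees. Indeed, one can find a vertex of out-degree zero, direct its edges towards it, delete it and repeat. Hence
\begin{equation}\label{eq:acyclic}
\text{the number of acyclic orientations is at most }\prod_v(\deg v+1).
\end{equation}

We will need two tail bounds for functions of finitely many independent random variables. If changing the $\ell$th variable changes $X$ by at most $c_\ell$, then for $x>0$ we have \citep{mcd}
\begin{equation}\label{eq:mcd}
\Pr[X\le\E X-x]\le\exp\Bigl(-2x^2\big/\sum\nolimits_\ell c_\ell^2\Bigr).
\end{equation}
If $Z$ is a sum of at most $R$ indicators, and each variable is an argument of at most $\kappa$ of them, then \citep[Theorem~1.1]{glss}
\begin{equation}\label{eq:read}
\Pr[Z\ge\E Z+x]\le\exp\bigl(-2x^2/(\kappa R)\bigr).
\end{equation}

\section{The Model}\label{sec:model}

Let $w$ be the winner at the sincere profile $V$. A voter is a \emph{GS-manipulator} if, by changing only his own vote, he can elect a candidate he prefers to $w$. A \emph{GS-manipulation} is a vote by which he elects his favourite among the candidates he can elect in this way. The players of a \emph{GS-game} are the GS-manipulators. The strategies of each player are his sincere vote and some of his GS-manipulations, and he compares action profiles by their winners.

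Consider a manipulation that elects $p$. The manipulator is a \emph{promoter} if his sincere ballot contains neither $p$ nor $w$, and a \emph{demoter} if it contains both. A promoter's manipulation is \emph{sound} if he prefers every other newly approved candidate to $p$. It is \emph{minimal} if it only exchanges his $k$th candidate for $p$. A demoter's manipulation is \emph{minimal} if it removes as few candidates as possible and replaces them with his best unapproved candidates.

Let there be $n\ge2$ players, each with strategies $0,1,\dots,L-1$, where $L\ge2$ and $0$ is the sincere vote. To distinguish action profiles from preference profiles, we call them \emph{points}. We write $|a|$ for the number of non-zero coordinates of a point $a$.

An \emph{$i$-line} consists of $L$ points that differ only in coordinate $i$. The \emph{$i$-axis} is the $i$-line through the origin. Points with $|a|\ge2$ are \emph{off-axis}. For $t\ge1$, the \emph{slice} $(i,t)$ consists of the $L^{n-1}$ points with $a_i=t$.

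The \emph{diagram} of a game gives the preferences of each player $i$ on each $i$-line. In a GS-game these are forced on the $i$-axis. All GS-manipulations of player $i$ elect the same candidate when the others are sincere, so he is indifferent between them and prefers them to the origin.

\begin{definition}
A diagram is \emph{strict} if it has the forced preferences on the axes and a strict linear order on every other line. A diagram is \emph{realisable} under $k$-Approval if it is the diagram of a GS-game for some candidate set, tie-breaking order and preference profile.
\end{definition}

For $L=2$, the strict diagrams are the orientations of the $n$-cube in which the origin is a source. In this case we identify a point with the set $S$ of players who manipulate.

\section{Realising Diagrams}\label{sec:real}

\subsection{First observations}

Our first lemma lets us replace scores and tie-breaking by arbitrary real numbers, without creating unwanted manipulators.

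\begin{lemma}\label{lem:pad}
Let $C_0$ be a finite set of candidates, and let $\beta\colon C_0\to\mathbb R$ have a unique maximiser $w$. For $i=1,\dots,n$, fix a linear order on $C_0$ and an initial segment $T_i$ of it with $|T_i|\le k$. One can add dummy candidates and further voters, and choose a tie-breaking order, so that:
\begin{enumerate}
\item voter $i$ ranks $C_0$ in the given order, and his sincere ballot consists of $T_i$ and $k-|T_i|$ dummies;
\item no added voter is a GS-manipulator;
\item if voters $1,\dots,n$ cast any ballots $B_1,\dots,B_n$ and the others are sincere, the winner is a candidate $c\in C_0$ with the largest \emph{value}
\[
\beta(c)+\sum_{i=1}^n\bigl([c\in B_i]-[c\in T_i]\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Voter $i$ ranks $T_i$ first, then $k-|T_i|$ dummies of his own, then the rest of $C_0$, and then all other dummies. Fix a large integer $H$. For each $c\in C_0$, add voters who rank $c$ first, followed by $k-1$ new dummies, until $c$ has score $H+\lfloor\beta(c)\rfloor$. If $c\ne w$, these voters put $w$ in position $k+1$. Break ties in $C_0$ in favour of the larger fractional part of $\beta$, and in any fixed way when these are equal.

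No dummy gets more than $n+1$ points, so the third claim holds for large $H$. An added voter either ranks $w$ first, or can neither lower $w$ nor raise a candidate he prefers to $w$. This gives the second claim.
\end{proof}

When using this lemma we specify only the part of a ballot that lies in $C_0$. Its size will be between $|T_i|$ and $k$, and the voter completes it with his own dummies.

The next lemma is the division into promoters and demoters of \citet{ghrs}, applied when the other voters need not be sincere.

\begin{lemma}\label{lem:improve}
Suppose that voter $i$ replaces his sincere ballot $T$ by $B$, all other ballots being fixed, and the winner changes from $c$ to $c'\succ_i c$. Then $c'\in B$ and $c\notin B$, and $T$ contains both of $c,c'$ or neither.
\end{lemma}

\begin{proof}
Since $c'$ overtakes $c$ and $T$ is sincere,
\[
[c'\in B]-[c\in B]>[c'\in T]-[c\in T]\ge0.
\]
So the first difference is 1 and the second is 0.
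\end{proof}

\subsection{The basic construction}

\begin{theorem}\label{thm:basic}
Every strict diagram with $n$ players and $L$ strategies per player is realisable under $k$-Approval for every $k\ge L^{n-1}$.
\end{theorem}

\begin{proof}
Assign a candidate $c_a$ to each point $a$. The origin gets $w$, all other points of the $i$-axis get the same candidate $p_i$, and each off-axis point gets a candidate of its own. We apply Lemma~\ref{lem:pad} with $\beta(c_a)=-\frac23|a|$ and $T_i=\emptyset$. Strategy $t\ge1$ of player $i$ approves the $L^{n-1}$ candidates of the slice $(i,t)$.

For points $a,b$, let $h$ be the number of $i$ with $a_i=b_i\ne0$, and put
\begin{equation}\label{eq:value}
\phi(a,b)=h-\tfrac23|b|=\tfrac13|a|-\tfrac13(|a|-h)-\tfrac23(|b|-h).
\end{equation}
The value of a candidate at $a$ is the maximum of $\phi(a,b)$ over the points $b$ assigned to her. For $b\ne a$ we have $\phi(a,b)\le\phi(a,a)-\frac13$. Hence $c_a$ wins at $a$.

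We now choose the preferences of player $i$. Each $i$-line other than the axis prescribes a chain of $L$ distinct candidates. These chains avoid $w$ and $p_i$. They meet only in candidates $p_j$, and each contains at most one such candidate. Their union is therefore acyclic. Extend it to a linear order on $C_0$ with $p_i$ first.

When the others are sincere, each non-zero strategy of player $i$ elects $p_i$, his favourite in $C_0$. So it is a GS-manipulation, and the game has the required diagram.
\end{proof}

\subsection{Two strategies or two players}

For $L=2$, the \emph{dominance diagram} is the one in which every player strictly prefers to manipulate, whatever the others do. For $n=2$ it is diagram (i) of \citet{ghrs}.

\begin{theorem}\label{thm:exact}
For all $n,L\ge2$ we have $K(n,2)=2^{n-1}$ and $K(2,L)=L$. Moreover, for $k\ge2^{n-1}$ every strict diagram with $n$ players and two strategies each has a realisation in which all manipulations are sound.
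\end{theorem}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:basic}. Consider any realisation of the dominance diagram. Let $B_i$ be the manipulative ballot of player $i$, and let $c_S$ be the winner at $S$. Applying Lemma~\ref{lem:improve} to the $i$-line through $S$ gives
\begin{equation}\label{eq:dom}
c_S\in B_i\iff i\in S.
\end{equation}
So the $2^n$ winners are distinct, and $B_1$ contains half of them. Hence $k\ge2^{n-1}$.

For two players, take a strict diagram in which player 1 always prefers strategy 1 to strategy 0. By Lemma~\ref{lem:improve}, the ballot of his strategy 1 contains the winners at all points $(1,t)$. These points form a strictly ordered 2-line, so their winners are distinct. Hence $k\ge L$.

For soundness, keep the candidates, the function $\beta$ and the manipulations of Theorem~\ref{thm:basic}. Let $T_i$ now consist of those $p_j$, $j\ne i$, for which player $i$ should prefer the point $\{j\}$ to $\{i,j\}$. Then $|T_i|\le n-1\le2^{n-1}$. The only effect on values is to lower $p_j$ at points other than $\{j\}$, so all winners are unchanged.

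Within $C_0$, player $i$ ranks $T_i$ first, then the candidates $c_S$ with $|S|\ge2$ in an order that agrees with the diagram, then $p_i$, and then the rest. This gives the required preference on every $i$-line. Acting alone, he cannot bring the value of $w$ below 0, nor the value of a candidate ranked above $p_i$ above $-\frac13$. So his manipulation is optimal. It is sound because he ranks every other newly approved candidate above $p_i$.
\end{proof}

Grandi et al.\ point out that their realisation of diagram (vi) uses an unsound manipulation. The case $n=2$ shows that this can be avoided.

\subsection{Three-player games that cannot be realised}

\begin{proposition}\label{prop:limits}
For no $k$ is there a $k$-Approval GS-game with three players and two strategies each that has any one of the following properties.
\begin{itemize}
\item[(a)] A player strictly gains from manipulating if neither or both of the others manipulate, and is indifferent if exactly one does.
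\item[(b)] Each player $i$ orders the points by the payoff $a_i+2\sum_{j\ne i}a_j$.
\item[(c)] The game has the dominance diagram and all manipulations are minimal.
\end{itemize}
\end{proposition}

Note that (a) is consistent with strict preferences over outcomes. It describes three outcomes that all players rank in the same way.

\begin{proof}
Let $T_i$ and $B_i$ be the sincere and manipulative ballots of player $i$. Write $c_S$ for the winner at $S$, with $w=c_\emptyset$, $p_i=c_{\{i\}}$ and $c_{ij}=c_{\{i,j\}}$.

(a) The six points with one or two manipulators are connected by indifferences, so they have a common winner $c$. By Lemma~\ref{lem:improve}, the move from $\emptyset$ to $\{1\}$ gives $c\in B_1$, while the move from $\{2,3\}$ to $\{1,2,3\}$ gives $c\notin B_1$.

(b) The game has the dominance diagram, and $p_j\succ_i p_i$ for $j\ne i$. So player $i$ must be unable to elect $p_j$ alone. Some two players $i,j$ are both promoters or both demoters.

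If they are promoters, one extra point makes $p_j$ win at $V$. Thus $p_j\in T_i$, since otherwise $i$ could give her that point. Lemma~\ref{lem:improve}, applied to the move from $\{j\}$ to $\{i,j\}$, gives $c_{ij}\in T_i\cap B_i$. Symmetrically $c_{ij}\in T_j\cap B_j$. Neither player changes the score of $w$ or of $c_{ij}$, so $c_{ij}$ cannot overtake $w$, a contradiction.

If they are demoters, we may assume that $p_j$ beats $p_i$ at $V$. We have $p_j\in T_i$, because $p_j\succ_ip_i$ and $p_i\in T_i$. Since $B_i$ elects $p_i$ with her sincere score, $p_j\notin B_i$. Replacing $p_i$ by $p_j$ in $B_i$ restores the sincere score of $p_j$ and elects her, again a contradiction.

(c) By \eqref{eq:dom} the eight winners are distinct. On each of his four lines, player $i$ changes the score of one of the two winners. A minimal promoter changes only two scores, so all players are demoters.

Player $i$ must remove every candidate who beats $p_i$ at $V$. By minimality he removes no other candidate, since he could put her back and drop his worst newly approved candidate.

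Assume that $p_1$ beats $p_2$ and $p_3$ at $V$. Then $p_1\in T_3$, so Lemma~\ref{lem:improve} gives $c_{13}\in T_3\cap B_3$; likewise $c_{12}\in T_2\cap B_2$. By symmetry we may assume that $c_{12}$ beats $c_{13}$ at the point $\{1\}$. Since $c_{13}$ wins at $\{1,3\}$ without gaining a point, player 3 removes $c_{12}$. Hence $c_{12}$ beats $p_3$ at $V$. As $p_3$ beats $w$ once $w$ loses a point, $c_{12}$ with one extra point beats every candidate who has at most her sincere score.

Player 1 does not remove $p_2$, yet he changes the winner from $p_2$ to $c_{12}$. So he gives $c_{12}$ an extra point. Then $c_{12}$ beats $p_1$ at $\{1\}$, a contradiction.
\end{proof}

\section{Ballot Length for Large Games}\label{sec:large}

To shorten the ballots in Theorem~\ref{thm:basic}, we can let two points of a slice share a winner. Each player must then be able to rank the shared winners consistently. Both bounds on the second-order term come from this condition.

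\begin{definition}
A \emph{pairing} is a set $M$ of disjoint pairs of off-axis points. It is \emph{coherent} with a strict diagram if every player $j$ has a linear order on $M$ with the following property: whenever two points covered by $M$ lie on a $j$-line, the pair containing the point he prefers is strictly higher.
\end{definition}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $L\ge2$ and $r=\lceil e^2L^{n-1/(n+1)}\rceil$. All but a fraction of at most $(2e)^{-r}$ of the strict diagrams are realisable under $k$-Approval only if
\[
k\ge\bigl(1-18L^{-1/(n+1)}\bigr)L^{n-1}.
\]
\end{theorem}

\begin{proof}
Order the lines other than the axes uniformly and independently at random. Fix a pairing $M$ with $r$ pairs. If one of its pairs lies on a line, $M$ is never coherent, so assume that none does.

Fix a player $j$. For each $j$-line $\ell$ meeting $M$, let $r_\ell\ge1$ be the number of covered points on it. In the sums and products over $M$ below, $\ell$ and $\ell'$ are the two $j$-lines that meet the pair. The covered points can be ordered within their lines in
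\[
\prod_\ell r_\ell!\ \ge\ \prod_\ell(r_\ell/e)^{r_\ell}=e^{-2r}\prod_M r_\ell r_{\ell'}
\]
equally likely ways.

Form a multigraph on $M$, joining two pairs once for each $j$-line that meets both. A pair has degree $r_\ell+r_{\ell'}-2$. Distinct orderings that satisfy the coherence condition for $j$ give distinct acyclic orientations. By \eqref{eq:acyclic} and the inequality of arithmetic and geometric means, the condition holds with probability at most
\[
e^{2r}\prod_M\Bigl(\frac1{r_\ell}+\frac1{r_{\ell'}}\Bigr)
\le\Bigl(\frac{e^2}{r}\sum_M\Bigl(\frac1{r_\ell}+\frac1{r_{\ell'}}\Bigr)\Bigr)^r
\le\Bigl(\frac{e^2L^{n-1}}r\Bigr)^r.
\]
The last step holds because the sum equals the number of $j$-lines meeting $M$.

The conditions for different players are independent. Call a pair \emph{flat} if its points have the same first coordinate. There are at most $L^{2n-1}/2$ flat pairs. So a coherent pairing of $r$ flat pairs exists with probability at most
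\[
\Bigl(\frac{eL^{2n-1}}{2r}\Bigr)^r\Bigl(\frac{e^2L^{n-1}}r\Bigr)^{nr}
=\Bigl(\frac{e^{2n+1}L^{n^2+n-1}}{2r^{n+1}}\Bigr)^r\le(2e)^{-r}.
\]

Now take a diagram with no such pairing, and any realisation of it. If the winner at a point is not on the ballot cast by player 1, she also wins when that ballot is deleted. This can happen at only one point of a strictly ordered 1-line. Hence there are at least $L^n-nL-L^{n-1}$ off-axis points at which player 1 approves the winner.

Among these points, choose a maximal set of disjoint flat pairs in which both points have the same winner. This pairing is coherent, since each player can order the pairs by their winners, breaking ties arbitrarily. So it has at most $r-1$ pairs. Each remaining point is determined by its first coordinate and its winner, so at most $kL$ points remain. Therefore
\[
k\ge L^{n-1}-n-L^{n-2}-2e^2L^{n-1-1/(n+1)}.
\]
The claim follows from $n\le2L^{n-2}$ and $2e^2+3<18$.
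\end{proof}

\subsection{A matching construction}

We now show that a saving of this order is available for every strict diagram. The \emph{span} of a pair $\{a,b\}$ is the set of points $\prod_j\{a_j,b_j\}$.

\begin{lemma}\label{lem:merge}
Let $n\ge3$, and let $M$ be a pairing that is coherent with a strict diagram and covers only points with no zero coordinate. Suppose that the span of each pair contains no further covered point, and that every slice contains at least $d$ pairs. Then the diagram is realisable for every $k\ge L^{n-1}-d$.
\end{lemma}

\begin{proof}
In the construction of Theorem~\ref{thm:basic}, merge $c_a$ and $c_b$ for each $\{a,b\}\in M$, and lower $\beta$ of the merged candidate by $\frac16$. A manipulation still approves the candidates of its slice, and there are now at most $L^{n-1}-d$ of them.

The value of a merged candidate at a point $x$ is the maximum of $\phi(x,y)-\frac16$ over the points $y$ in the span of her pair. So $c_x$ has value at least $\phi(x,x)-\frac16$ at $x$. Every other candidate has value at most $\phi(x,x)-\frac13$, unless she is merged and her span contains $x$. In that case $x$ is not covered, so $c_x$ has value $\phi(x,x)$ and is still ahead. Thus $c_x$ wins at $x$.

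It remains to check that the chains prescribed for player $j$ have an acyclic union. A cycle would have to pass between chains, which meet only in merged candidates and in candidates $p_i$. A line through an axis point has at most two non-zero coordinates at each of its points. As $n\ge3$, no chain contains both a merged candidate and some $p_i$. Since no chain contains two of the $p_i$ either, a simple cycle can change chains only at merged candidates. Coherence excludes such a cycle. We complete the preferences as in Theorem~\ref{thm:basic}.
\end{proof}

To find the pairing, we shift the ranks on each line by a random amount and round them to multiples of $s$. We pair points whose rounded ranks agree for all players. A point finds a partner in its slice with probability of order $s^n/L$, and it can conflict with about $s$ points on each of its lines. This suggests taking $s^{n+1}$ of order $L$.

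\begin{theorem}\label{thm:upper}
For every $n\ge3$ there is $c_n>0$ such that, for all sufficiently large $L$, every strict diagram is realisable under $k$-Approval whenever
\[
k\ge\bigl(1-c_nL^{-1/(n+1)}\bigr)L^{n-1}.
\]
\end{theorem}

\begin{proof}
Fix a prime $q\ge2n$. Put $\gamma=(2q)^{1-n}$ and $\eta=\gamma^2/(16\cdot3^n)$, and choose $\delta>0$ with $8n\delta^{n+1}\le\eta$. These constants, and those implicit below, depend only on $n$. Let
\[
s=\lfloor\delta L^{1/(n+1)}\rfloor,\qquad \pi=\frac s{2L},\qquad \lambda=L^{n-1}\pi^n,\qquad d=\eta\lambda L^{n-1}.
\]
Then $\lambda=\Theta(L^{-1/(n+1)})$ and $s\lambda\le\delta^{n+1}$. As $n\ge3$, we also have $s=O(L^{1/4})$ and $d^2/L^n=\Omega(L^{1/2})$. It suffices to find a pairing as in Lemma~\ref{lem:merge} with this $d$.

\medskip\noindent\textbf{Boxes.}
Partition $\{1,\dots,L-1\}$ into sets $I_x$, $x\in\mathbb Z_q$, each of size at least $L/(2q)$. For $x,y\in\mathbb Z_q$, call
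\[
I_{x+y}\times I_{x+2y}\times\dots\times I_{x+ny}
\]
a \emph{box} of slope $y$. Points in different boxes agree in at most one coordinate. In particular, no line meets two boxes.

For each player $i$ and each $u\in\mathbb Z_q$, take the two boxes of slopes $2i-2$ and $2i-1$ whose $i$th factor is $I_u$. Call them \emph{partners} of direction $i$, and discard all boxes not chosen. Each remaining box has one partner and one direction.

If $P$ has direction $i$ and $t$ lies in its $i$th factor, let $P_t=\{a\in P:a_i=t\}$. We call $P_t$ a \emph{section}. Its size is between $\gamma L^{n-1}$ and $L^{n-1}$. Every slice $(i,t)$ contains the sections $P_t$ and $P'_t$ of two partners of direction $i$.

\medskip\noindent\textbf{Labels.}
Give each line $\ell$ that meets a box an independent uniform shift $\sigma_\ell\in\{0,\dots,2L-1\}$. For a point $a$ in a box, let $\ell$ be its $j$-line, and let $\rho_j(a)$ be the number of points of $\ell$ that player $j$ ranks below $a$. Define
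\[
g_j(a)=\Bigl\lfloor\frac{\rho_j(a)+\sigma_\ell-L}{s}\Bigr\rfloor.
\]
The \emph{label} of $a$ is $(g_1(a),\dots,g_n(a))$. Its coordinates are independent. Each takes any given value with probability at most $\pi$, and each of the values $0,\dots,Q-1$ with probability exactly $\pi$, where $Q=\lfloor L/s\rfloor$. The labellings of different boxes are independent.

\medskip\noindent\textbf{Partner sections share many labels.}
Let $X$ be the number of labels that occur both in $P_t$ and in $P'_t$. Fix a label in $\{0,\dots,Q-1\}^n$. Two given points both receive it with probability $\pi^{2n}$ if they share no line, and at most $\pi^{2n-1}$ otherwise. By inclusion--exclusion, it occurs in $P_t$ with probability at least
\[
|P_t|\pi^n\bigl(1-\lambda-nL\pi^{n-1}\bigr)\ge\gamma\lambda/2
\]
for large $L$, since $\lambda\to0$ and $L\pi^{n-1}\le s^2/L\to0$. The same holds independently for $P'_t$. As $Q\pi\ge\frac13$ for large $L$,
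\[
\E X\ge Q^n\gamma^2\lambda^2/4\ge4d.
\]

Changing the label of one point changes $X$ by at most 1. At most $2L^{n-1}$ lines of direction $i$ meet the two sections, each in one point. At most $2(n-1)L^{n-2}$ other lines meet them, each in at most $L$ points. By \eqref{eq:mcd},
\[
\Pr[X\le3d]\le\exp\bigl(-d^2/(nL^n)\bigr)=\exp\bigl(-\Omega(L^{1/2})\bigr).
\]

\medskip\noindent\textbf{Labels are evenly spread.}
Call a box \emph{regular} if, for all $j$ and $u$, each of its sections has at most $sL^{n-2}$ points with $g_j=u$. If $j$ is not the direction of the box, this always holds. The section then meets at most $L^{n-2}$ lines of direction $j$, and each contributes at most $s$ points.

If $j$ is the direction of the box, the count is a sum of independent indicators with mean at most $sL^{n-2}/2$. By \eqref{eq:read} with $\kappa=1$, it is too large with probability at most $\exp(-s^2L^{n-3}/2)$. There are $O(L^2)$ such counts. So all boxes are regular except with probability $\exp(-\Omega(L^{1/2}))$.

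\medskip\noindent\textbf{Conflicts are rare.}
A point of $P_t$ is \emph{hit} if its label occurs in $P'_t$. Two points of a box are \emph{neighbours} if they lie on a common line and their ranks on it differ by less than $s$. Each point has fewer than $2ns$ neighbours. A point is \emph{bad} if it is hit and has a neighbour that is hit.

Condition on any regular labelling of $P'$. A point $a\in P_t$ is hit with probability at most $L^{n-1}\pi^n=\lambda$. Let $a'$ be a neighbour of $a$ on its $j$-line. The shifts of the lines through $a$ determine whether $a$ is hit, and they determine $g_j(a')$. The other $n-1$ coordinates of the label of $a'$ are independent of these shifts. By regularity, $a'$ is hit with conditional probability at most $sL^{n-2}\pi^{n-1}=2\lambda$. Hence
\[
\Pr[a\text{ is bad}]\le4ns\lambda^2\le\eta\lambda/2.
\]

So the number $Z$ of bad points in $P_t$ has mean at most $d/2$. Whether a point is bad depends only on the lines through it and through its neighbours. Each shift is therefore an argument of at most $2nsL$ of the indicators that make up $Z$. By \eqref{eq:read},
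\[
\Pr[Z\ge d]\le\exp\bigl(-d^2/(4nsL^n)\bigr)=\exp\bigl(-\Omega(L^{1/4})\bigr).
\]

\medskip\noindent\textbf{The pairing.}
There are $O(L)$ sections. For large $L$ we can therefore fix the shifts so that any two partner sections share at least $3d$ labels, and every section has at most $d$ bad points. For each label shared by $P_t$ and $P'_t$, pair one point of $P_t$ with one point of $P'_t$, both carrying that label. Discard the pairs that contain a bad point. The resulting pairing $M$ has at least $d$ pairs in every slice.

For player $j$, order the pairs by $g_j$, breaking ties arbitrarily. Two covered points on a $j$-line lie in the same box and are hit but not bad. So their ranks differ by at least $s$, and the preferred one has strictly larger $g_j$. Thus $M$ is coherent.

Finally, let $\{a,b\}\in M$ come from partners of direction $i$. Any third point of its span agrees with $a$ in coordinate $i$ and in another coordinate, and likewise with $b$. If it lay in a box, that box would be both the box of $a$ and the box of $b$, which is impossible. So it is not covered, and Lemma~\ref{lem:merge} applies.
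\end{proof}

\subsection{Many players}

Theorem~\ref{thm:lower} is vacuous when $n$ is large compared with $\log L$. A different count covers this range.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $c>0$ such that $K(n,L)\ge cL^{n-1}$ for all $n,L\ge2$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:exact} and~\ref{thm:lower} give $K(n,L)\ge L^{n-1}/2$ for $L=2$, and for all but finitely many pairs $(n,L)$ with $n<25$. So it suffices to show that $K(n,L)>L^{n-1}/100$ when $n\ge25$ and $L\ge3$. Put $N=L^n$ and $\theta=k/L^{n-1}$, and suppose that $\theta\le1/100$.

Consider a realisation of a strict diagram in which $m$ candidates win at some point. Number them $1,\dots,m$ and record:
\begin{itemize}
\item[(i)] which of them lie on each of the $nL$ ballots;
\item[(ii)] the number $n_c$ of points won by each of them.
\end{itemize}
These data determine the winner $f(a)$ at every point. To see this, note that $f(a)$ is the unique maximiser of $A(c,a)+\beta(c)$. Here $A(c,a)$ counts the players who approve $c$ at $a$, and $\beta$ accounts for the other voters and for tie-breaking. If another realisation had the same data and a winner function $f'\ne f$, then
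\[
\sum_a\bigl(A(f(a),a)+\beta(f(a))\bigr)>\sum_a\bigl(A(f'(a),a)+\beta(f'(a))\bigr).
\]
The terms involving $\beta$ cancel by (ii). Exchanging the two realisations gives the opposite inequality, a contradiction.

Given $f$, form for each player $j$ a multigraph on the winners, with an edge $f(a)f(b)$ for any two points $a,b$ on a $j$-line other than the axis. The diagram is determined by
\begin{itemize}
\item[(iii)] an acyclic orientation of each of these $n$ multigraphs.
\end{itemize}

There are at most $(eN/k)^{knL}$ choices for (i), and $\binom{N-1}{m-1}$ for (ii). Candidate $c$ has degree at most $(L-1)n_c$. By \eqref{eq:acyclic} and the inequality $x\le e^{x/e}$, there are at most $\prod_c(Ln_c)^n\le N^me^{nN/e}$ choices for (iii). The $m!$ numberings of one realisation give different winner functions, and hence different records. Divide by $m!$, use $N^m/m!\le e^N$ and sum over $m$. The logarithm of the number of realisable strict diagrams is then at most
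\[
nN\Bigl(\theta\ln\frac{eL}\theta+\frac1e+\frac2n\Bigr)\le nN(0.01\ln L+0.51)<0.49\,nN\ln L.
\]
On the other hand, there are $(L!)^{n(L^{n-1}-1)}$ strict diagrams. Since $L!\ge L^{L/2}$, the logarithm of this number is at least $0.49\,nN\ln L$.
\end{proof}

\section{Discussion of the Results}\label{sec:disc}

{\bf Arbitrary games.} The preferences forced on the axes do not restrict what happens when everybody manipulates. Take any $n$-player game with $L-1$ strategies each in which no unilateral deviation leaves the deviator indifferent. Its diagram can be placed on the points with no zero coordinate and extended to a strict diagram. So it is the diagram of a subgame of a GS-game for $k=L^{n-1}$.

{\bf Soundness and minimality.} Grandi et al.\ introduce both as rationality assumptions for obtaining equilibria when $k$ is small. For long ballots they behave differently. Soundness excludes no strict two-strategy diagram once $k\ge2^{n-1}$. Minimality excludes the three-player dominance diagram for every $k$.

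{\bf Tie-breaking.} The lower bounds need the fixed tie-breaking order. If the winner may be an arbitrary function of the set of tied candidates, even Plurality realises every strict two-strategy diagram. Give each candidate $c_S$ three supporters and each of $n$ further candidates $z_i$ two, all ranking $c_\emptyset$ first or second. Let player $i$ rank his own dummy first, $c_{\{i\}}$ second and the rest according to the diagram, and let him manipulate by voting for $z_i$. The tied set then reveals the set $S$ of manipulating players, and we declare $c_S$ the winner.

{\bf Size of the election.} Our constructions use many non-strategic voters and dummy candidates, and we have not tried to minimise their numbers. The lower bounds hold however many are used.

\section{Conclusions}\label{sec:concl}

The realisation of 2-by-2 diagrams by 2-Approval extends to all strict diagrams, at a ballot length of order $L^{n-1}$. We found the least length exactly for two strategies or two players, and found the order of its second term for every fixed larger number of players.

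Several questions remain. We do not know whether $K(n,L)/L^{n-1}$ tends to 1 when $L\ge3$ is fixed and $n$ grows. The constant in the second-order term is also open. Finally, Proposition~\ref{prop:limits} gives obstructions for diagrams with indifferences and for minimal manipulations, and it would be interesting to characterise the realisable diagrams in both settings.

\end{document}
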